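# Top-k Sparsification Can Make Error Reset Diverge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error reset, introduced in the CSER algorithm of Xie et al., keeps the compression residual in the local model. Its guarantee allows step sizes up to $1/L$ with any contractive compressor, but assumes bounded gradients. We study what survives without that assumption on smooth convex problems, when workers communicate only at the resets, every $H$ steps. With Top-$k$ sparsification in dimension $d$, the method can diverge exponentially once $\min\{\eta LH,1\}\ge Ck/d$, where $C$ is a very large absolute constant. The example is strongly convex, uses exact gradients and any even number of workers, and has local objectives that differ by an arbitrarily small shift. The step-size threshold is tight up to a constant. In contrast, with at least three workers and independent Rand-$k$ sparsifiers, the step size $1/(4L)$ is safe at every compression ratio. Under bounded variance and dissimilarity, the method then attains the convex rate of local SGD with period $Hd/k$.

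## 1 Introduction

Distributed SGD saves communication by compressing messages and by synchronizing infrequently. Biased compressors are usually combined with error feedback, which stores the unsent part of an update in a buffer. The buffer delays progress, and the standard analysis pays for this with a step size proportional to the compression factor $\delta$ [4].

Xie et al. [1] proposed error reset to remove this delay. Each worker keeps the unsent part in its own model, so a single worker runs exact SGD under any compressor. Their Theorem 1 holds for every $\eta\le 1/L$, with a compression term proportional to a uniform bound $V_2$ on the second moment of the gradients.

This suggests an improvement. Error reset departs from SGD only when the workers disagree, and local SGD tolerates steps of order $1/L$ on convex problems at every period [10]. One might therefore expect to replace $V_2$ by the gradient variance and dissimilarity while keeping the large step size. We show that this fails for Top-$k$ and succeeds for Rand-$k$, although Top-$k$ has the smaller compression error on every input.

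Our contributions, for error reset without gradient synchronization between resets, are as follows:

- We construct strongly convex problems with nearly identical local objectives on which error reset with Top-$k$ diverges. For sufficiently small $k/d$, the largest safe step size is of order $k/(dLH)$.
- We prove the convex local SGD rate for error reset with independent, scaled unbiased compressors and at least three workers. The step-size condition does not involve $\delta$ or $H$.
- We deduce a tight worst-case separation by a factor $Hd/k$ between the two sparsifiers after tuning, for exact gradients, vanishing dissimilarity and enough rounds.

## 2 Related work

Error feedback was analyzed in [3, 4] and combined with local steps in [2]. Step-ahead error feedback [7] also evaluates gradients at a model corrected by the residual. Its recent extension to local steps [8] avoids bounded gradients but requires $\eta LH\le1/8$.

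The closest counterexample is that of Beznosikov et al. [5]. They show that Top-1 diverges on heterogeneous quadratics when the error is not compensated. Berg Thomsen et al. [6] give tight analyses and bounded cycles for error feedback with a worst-case compression oracle. The lower bounds of Huang et al. [9] apply to general algorithms but use very different local objectives. Our example concerns Top-$k$ itself, with all errors compensated and arbitrarily similar objectives. We know of no earlier divergence result for error reset in this setting.

Benefits of unbiased or shared linear compressors for other methods appear in [12, 13]. Our upper bounds build on the local SGD analyses of [10, 11]. We also use a moving comparator in place of the minimizer, as Khaled et al. [14] do for outer learning rates.

The counterexample borrows a classical fact: the matrix with entries $1/(i-j)$ is bounded, while its triangular part has logarithmically growing norm. This underlies Menshov's divergent orthogonal series [15] and the unboundedness of triangular truncation [16].

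## 3 Methodology

We minimize $F=\frac1n\sum_{i=1}^nF_i$ over $\mathbb R^d$, where worker $i$ has stochastic gradients of $F_i$.

**Definition 1** ([3]). A possibly random map $\mathcal C$ is a $\delta$-approximate compressor, $\delta\in(0,1]$, if $\mathbb E\|\mathcal C(p)-p\|^2\le(1-\delta)\|p\|^2$ for all $p$. We call it *scaled unbiased* if also $\mathbb E\,\mathcal C(p)=\delta p$.

Top-$k$ keeps the $k$ entries of largest magnitude, breaking ties by smallest index. Rand-$k$ keeps $k$ uniformly random entries. Both have $\delta=k/d$, and Rand-$k$ is scaled unbiased.

### 3.1 Error reset

We study CSER with $\mathcal C_2=0$. In [1] this is called CSER-PL, or CSEA when $H=1$.

**Algorithm 1.** Initialize $x_i=\hat x=\hat x_0$. In each round $r=1,\dots,R$:

1. Worker $i$ takes $H$ SGD steps of size $\eta$ from $x_i$, reaching $z_i$.
2. It forms the message $p_i=z_i-\hat x$.
3. All workers set $\hat x\leftarrow\hat x+\frac1n\sum_j\mathcal C(p_j)$.
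4. Worker $i$ sets $x_i\leftarrow\hat x+p_i-\mathcal C(p_i)$.

Write $T=RH$ and $h=\eta H$. Let $\bar x_t$ be the average local model after $t$ steps. A reset does not change this average.

### 3.2 The source of instability

We first describe the counterexample informally. Suppose two workers have almost the same residual $y$ in two twin coordinates. If they select different twins, the reset pushes their models apart by an amount proportional to $y$. A convex hinge loss then converts part of this disagreement into a common displacement, which creates residuals in other coordinates.

We make successive displacements orthogonal, so they do not interfere in the objective. Their entries follow the matrix $1/(i-j)$. The residual $M_s$ at the $s$th selected block then obeys approximately

$$M_s\propto\sum_{j\ge1}M_{s-j}/j .$$

A long enough harmonic sum overcomes any constant loss in the conversion. The proof must also show that Top-$k$ follows the intended order forever, in dimension $O(k/\min\{\eta LH,1\})$.

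## 4 Convergence analysis

### 4.1 Assumptions

**Assumption 1.** Each $F_i$ is convex with $L$-Lipschitz gradient. The function $F$ has a minimizer $x_*$ with $\|\hat x_0-x_*\|\le D$.

**Assumption 2.** Given the past, the stochastic gradients are unbiased, independent across workers, and have variance at most $\sigma^2$.

**Assumption 3.** $\|\nabla F_i(x)-\nabla F(x)\|\le\zeta$ for all $i$ and $x$.

We measure the error by $\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E[F(\bar x_t)-F(x_*)]$. The letters $c$ and $C$ in bounds denote positive absolute constants.

### 4.2 Main results

The construction is in Appendix A and the proofs are in Appendix B.

**Theorem 1.** Let $n$ be even, let $L,D,\zeta,\eta>0$, and suppose that

$$\ell:=\min\{\eta LH,1\}\ge Ck/d .$$

There is a problem on $\mathbb R^d$ satisfying Assumptions 1–3 with $\sigma=0$, in which every $F_i$ is $(c\ell/h)$-strongly convex, such that Algorithm 1 with Top-$k$ has

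$$\|\bar x_{rH}-x_*\|\ge c\,e^{c\ell r}D\qquad\text{for all }r\ge0 .$$

The local objectives are $f(x-o)$ and $f(x+o)$, where $o$ is arbitrarily small and $f$ is a ridge-regularized squared hinge loss with orthonormal features.

**Remark 1.** The gradients also grow exponentially. Hence $V_2$ in Theorem 1 of [1] cannot be replaced by any function of $\sigma$ and $\zeta$ on the range $\eta\le1/L$, even for Top-$k$ and strongly convex objectives.

The usual error-feedback argument [4] shows that the threshold has the right order.

**Proposition 1.** Under Assumptions 1–3, for any $\delta$-approximate compressor and $\eta LH\le c\delta$,

$$\mathcal E_T=O\!\left(\frac{D^2}{\eta T}+\frac{\eta\sigma^2}{n}+\frac{L\eta^2(H\sigma^2+H^2\zeta^2)}{\delta^2}\right).$$

Random selection removes the restriction.

**Theorem 2.** Let Assumptions 1–3 hold and $n\ge3$. Let $\mathcal C$ be a scaled unbiased $\delta$-approximate compressor, with independent randomness in every call. For every $H$ and every $\eta\le1/(4L)$,

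$$\mathcal E_T=O\!\left(\frac{D^2}{\eta T}+\frac{\eta\sigma^2}{n}+L\eta^2\Big(\frac H\delta\sigma^2+\frac{H^2}{\delta^2}\zeta^2\Big)\right).$$

This is the bound of [10] for uncompressed local SGD with period $H/\delta$.

To compare the sparsifiers after tuning, let

$$\mathcal E^*=\inf_{0<\eta\le1/L}\ \lim_{\zeta\downarrow0}\ \sup\mathcal E_T,$$

where the supremum is over problems on $\mathbb R^d$ satisfying Assumptions 1–3 with $\sigma=0$.

**Corollary 1.** Let $n\ge4$ be even, $d\ge Ck$ and $R\ge C\frac dk\log\frac{Hd}k$. Then

$$\mathcal E^*_{\text{Top-}k}=\Theta\!\left(\frac{Hd}{k}\cdot\frac{LD^2}{T}\right),\qquad \mathcal E^*_{\text{Rand-}k}=\Theta\!\left(\frac{LD^2}{T}\right).$$

## 5 Discussion

The constant in Theorem 1 is astronomically large, because the construction uses a harmonic sum of size about $600$. The theorem settles how worst-case guarantees can depend on $k/d$, but it does not predict divergence at practical compression ratios. It also does not apply to the shared random sparsifier used in the experiments of [1]. We have not treated momentum or a nonzero $\mathcal C_2$.

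## 6 Conclusion

In the convex setting studied here, error reset permits a step size independent of the compression ratio under independent random sparsification. Under Top-$k$, the worst-case step size shrinks by the full ratio $Hd/k$. The smallest $d/k$ at which Top-$k$ can diverge remains open.

# Appendix

## A The hard instance

We first take $n=2$ and $k=1$.

### A.1 Parameters

Let $\gamma=1/50$ and $g=(e^{\gamma/4}-1)/\gamma$. Fix $J$ with $g\gamma\sum_{j=1}^J1/j\ge3$. Set

$$u_0=\gamma,\qquad u_j=\gamma/j\quad(1\le j\le J\ \text{ or }\ -J\le j\le-2),$$

and $u_j=0$ otherwise. In particular $u_{-1}=0$.

Let $\lambda=1+gu_J/4$, and let $\Lambda>1$ solve $g\sum_{j=1}^Ju_j\Lambda^{-j}=1$. Define

$$A_s=\Lambda^s\quad(s<0),\qquad M_s=\sum_{j=1}^Ju_jA_{s-j}.$$

The run of the algorithm will define $A_s$ for $s\ge0$.

Let $\epsilon>0$ be a sufficiently small absolute constant. Through Lemma 3, constants in $O(\cdot)$ depend only on $J$. Let $N>4J$ be the least integer with $\lambda^{-N}\le\epsilon$, and set

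$$S=\lceil N/\epsilon^2\rceil,\quad \tau=\Big\lceil\frac2\ell\log\frac1\epsilon\Big\rceil,\quad m=\lceil\tau/\epsilon\rceil,\quad \mu=\frac{\epsilon}{Nmh},\quad \kappa=\frac{(1-\eta\mu)\ell}{2h}.$$

Put $\rho=(1-\eta\mu)^H$, $q=(1-\ell/(2H))^H$ and $\phi_i=\min\{\ell i,1\}$. Then

$$1-\frac{\epsilon}{Nm}\le\rho<1,\qquad q^\tau\le\epsilon,\qquad \phi_i/3\le1-q^i\le\phi_i. \tag{1}$$

### A.2 The objective

There are $N$ *ring blocks*, indexed modulo $N$, and one more block $*$. Define $b\in\mathbb R^{N+1}$ by $b_*=2M_0$ and $b_c=\sum_{j>c}u_jA_{c-j}$ for $0\le c<N$. Thus $0\le b_c\le M_0$ on the ring.

Let $U$ be the $(N+1)\times(N+1)$ matrix whose ring part is cyclic convolution with $u$, whose column $*$ is $b/(4\|b\|)$, and whose other entries vanish. The convolution has symbol

$$\gamma\Big(1+e^{-\mathrm i\theta}+2\mathrm i\sum_{j=1}^J\frac{\sin j\theta}{j}\Big).$$

The classical bound $|\sum_{j\le J}\sin(j\theta)/j|\le1+\pi$ shows that its norm is at most $1/4$. Hence $\|U\|\le1/2$.

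Let $\Omega=\mathbf 1\mathbf 1^\top/m$, $\mathbf U=U\otimes\Omega$ and $\mathbf W=(I-\mathbf U^\top\mathbf U)^{1/2}$. Since

$$\mathbf W^{\pm1}=I\otimes(I-\Omega)+(I-U^\top U)^{\pm1/2}\otimes\Omega,$$

both matrices have $\ell_\infty$ operator norm $O(\sqrt N)$.

A point is $x=(x',x'',x^1,\dots,x^S)$, with every part in $\mathbb R^{(N+1)m}$. Corresponding entries of $x'$ and $x''$ are *twins* and form a *pair*, so each block has $m$ pairs. Twins get adjacent indices. The twins of block $*$ are *decoys*, and the last $S$ parts are *hidden*. Define

$$Ea=\big(\mathbf Ua,\ \mathbf Ua,\ \sqrt{2/S}\,\mathbf Wa,\dots,\sqrt{2/S}\,\mathbf Wa\big),$$

so that $E^\top E=2I$. Associate with $x$ the vectors

$$y=(x'+x'')/2,\qquad v=(x'-x'')/2,\qquad a=E^\top x/2 .$$

Each has one entry per pair. We call $y$ the *level* and $a$ the *ratchet*. The entries of $\sqrt2\,v$ and $\sqrt2\,a$ are orthonormal linear functionals of $x$.

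Let $K$ be the convex cone $\{x:|v|\le a\text{ entrywise}\}$, and set

$$f(x)=\frac\mu2\|x\|^2+\frac\kappa2\operatorname{dist}(x,K)^2=\frac\mu2\|x\|^2+\frac\kappa2\sum_{\rm pairs}\big[(v-a)_+^2+(-v-a)_+^2\big].$$

This function is $\mu$-strongly convex, with smoothness $\mu+\kappa\le\ell/h\le L$.

Take any $0<\varsigma\le\epsilon\ell M_{-N-2}$. Let $o$ equal $(\varsigma,-\varsigma)$ on each ring pair and zero elsewhere. Put $F_1(x)=f(x-o)$ and $F_2(x)=f(x+o)$.

Let $a^0$ equal $-4\|b\|$ on block $*$ and zero elsewhere. The initial point $\hat x_0$ has $x'=x''=0$ and every hidden part equal to $\sqrt{2/S}\,\mathbf W^{-1}a^0$. Its ratchet vector is $a^0$.

### A.3 The dynamics

The *mirror* swaps the twins of every ring pair. It fixes $\hat x_0$ and exchanges $F_1$ and $F_2$. As long as the workers send mirror images, their models are mirror images and $\hat x$ is mirror invariant. We describe the run while this holds and no hidden coordinate is sent.

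In round $r$, let $y,v,a$ refer to $\rho^{-r}(x_1-o)$, where $x_1$ is worker 1's model after the local steps. Let $\bar a_c$ be the mean ratchet of block $c$, and let $\varsigma_r=\rho^{-r}\varsigma$. The *residuals* are the entries of $\rho^{-r}(x_1-\hat x)$. Top-1 selects one of largest magnitude.

On a ring pair, let $\hat y$ be the common entry of $\rho^{-r}\hat x$, and call $\hat y\mp v$ the *marks* of the twins. Their residuals are

$$y-\text{mark}\pm\varsigma_r .$$

**Lemma 1.** The following rules hold.

1. All pairs in a block have the same level. It is $y_c=\sum_ju_j\bar a_{c-j}+(1-q^r)b_c$ on the ring, and $y_*=2M_0(1-q^r)$.
2. In the local steps of a round, a ring ratchet rises by $\frac{1-q}2(|v|-a)_+$. The two marks move toward each other by this amount each. Then both rise by $\rho^{-1}-1$ times their mean.
3. Sending a ring coordinate sets its mark to $y\pm\varsigma_r$. Sends change no other mark, level or ratchet.
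4. Hidden residuals are $O(\epsilon)(\|a-a^0\|_\infty+\rho^{-r}-1)$.

*Proof.* The projection $\Pi$ onto $K$ is positively homogeneous and is constant on the segment from $x$ to $\Pi x$. So $H$ gradient steps on $f$ map $x$ to $\rho[\Pi x+q(x-\Pi x)]$.

The projection acts on each $(a,v)$ separately and changes $x$ by $E\Delta a+(\Delta v,-\Delta v,0,\dots,0)$. If $|v|>a\ge0$, it replaces both $a$ and $|v|$ by their mean. If $a<0=v$, as on block $*$, it replaces $a$ by $0$. This gives rules 1, 2 and 4, provided that sends change only $v$.

If the workers send opposite twins with a common value $p$, worker 1's model changes by $(-p/2,p/2)$ on that pair. So only $v$ changes. The sent residual becomes zero and its twin's residual is unchanged. If both workers send the same decoy, neither model changes. This gives rule 3. ∎

Rule 2 has the following consequences between sends in a pair:

- $(|v|-a)_+$ shrinks by the factor $q$ per round.
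- $|v|$ loses at most half its value, and $\max\{a,|v|\}$ does not increase.
- If the mean mark is nonnegative, the smaller mark does not decrease, and the larger grows by at most a factor $1/\rho$ per round.

A ring pair that has never been sent has $a\le\varsigma$, $|v|\le\varsigma$ and mean mark zero.

## B Proofs

### B.1 Proof of Theorem 1

In a round $r\le\tau$, some unsent decoy has residual $2M_0(1-q^r)$. By (1) and Lemma 1, every ring or hidden residual has magnitude at most $(M_0+O(\epsilon))(1-q^r)$. So only decoys are sent in these rounds.

Divide the later rounds into phases $s=0,1,\dots$. A pair of block $s$ is *opened* when one of its twins is first sent in phase $s$. The phase ends when all $m$ pairs have been opened, and $A_s$ is the value of $\bar a_s$ at that time. *Window* $s$ consists of phase $s$ and the next $\tau$ rounds.

In phase $s$, a coordinate is *permitted* if it is one of the following:

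- a twin in a pair of block $s$ not yet opened in this phase;
- the still unsent twin in a pair opened at most $\tau$ rounds ago;
- a decoy not sent after round $\tau$.

A round is *regular* if worker 1 sends a permitted coordinate and worker 2 sends its mirror image. While rounds are regular, a phase lasts between $m$ and $5m$ rounds. Thus window $s$ ends before phase $s+2$ begins, and its rounds satisfy

$$r\le5m(s+2),\qquad \rho^{-r}\le(1+O(\epsilon))^{s+2}. \tag{2}$$

**Lemma 2.** As long as all earlier rounds after round $\tau$ have been regular, the following hold for each phase $s$ that has begun.

(a) In window $s$, $\ y_s=M_s+\gamma\bar a_s+O(\epsilon)M_s\in[0.99M_s,\,1.1M_s]$.

(b) From its opening in phase $s$ until its next opening, a pair has $a\le M_s$, marks in $[-\varsigma,1.2M_s]$, and $|v|\ge\ell M_s/80$. A twin's mark is at least $M_s/5$ once it has been sent, or once $\tau$ rounds have passed since the opening.

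(c) From the end of phase $s$ until phase $s+N$ begins, $A_s\le\bar a_s\le A_s+3\epsilon M_s$. All marks of the block are at most $M_s+\gamma A_s+O(\epsilon)M_s$.

(d) If phase $s$ has ended, then $A_s=(g+O(\epsilon))M_s$ and $A_s\ge\lambda A_{s-1}$.

*Proof.* We use induction on $s$. For negative indices, $A_s=gM_s$ exactly, and Step 5 below gives $\Lambda\ge\lambda$. Steps 1–4 use only those bounds from earlier phases that have explicit constants. The implied constants therefore do not grow with $s$.

*Step 1: levels and marks.* By induction, $M_i\ge\lambda M_{i-1}$ for $i\le s$. With (2), this gives

$$\varsigma_r\le\epsilon\ell M_{s-N}\quad\text{in window }s. \tag{3}$$

Call a pair *old* if it was never opened, or was last opened in a phase at most $s+2J-N$. By (b) and $\lambda^{-N}\le\epsilon$, its ratchet and marks are $O(\epsilon)M_s$.

Apply Lemma 1 to $y_s$ in window $s$. Blocks $s+2,\dots,s+J$ are old, and block $s+1$ has coefficient zero. For $1\le j\le\min\{s,J\}$, part (c) gives $\bar a_{s-j}=A_{s-j}+O(\epsilon)M_s$. If $s<N$, the term $b_s$ supplies the terms of $M_s$ with negative indices, whose blocks have never been opened. If $s\ge N$, that term is at most $M_0\le\epsilon M_s$. This proves the formula in (a).

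While the ratchets of block $s$ are at most $M_s$, the formula gives the interval in (a). A send then sets a mark to at most $1.1M_s+\varsigma_r$. Until the next opening, at most $5(N+1)m$ rounds later, the larger mark otherwise grows by a factor $1+O(\epsilon)$. So the marks stay in $[-\varsigma,1.2M_s]$, and $|v|$ and $a$ stay below $M_s$. By induction over rounds, these bounds hold throughout.

After an opening, the mean mark is at least $0.49M_s$, and so is the mark of the sent twin. After a second send, both marks are at least $0.49M_s$.

Just after an opening at level $y$, we have $|v|-a=y/2+O(\epsilon)M_s$. In the next $i$ rounds, if there is no second send, the ratchet therefore rises by

$$(1-q^i)\big(y/4+O(\epsilon)M_s\big)\ge\phi_iM_s/15. \tag{4}$$

The mark of the unsent twin rises by at least this much. At $i=\tau$ it exceeds $M_s/5$.

*Step 2: the twins stay separated.* Just after an opening, $|v|\ge0.4M_s$. Suppose the second twin is sent $i\le\tau$ rounds later.

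Only old ratchets enter $y_s$ with negative coefficients, so the level has fallen by at most $O(\epsilon)\phi_iM_s$. By (1), (4) and $i/m\le\phi_i$, the first twin's mark has fallen by at least $(1/15-O(\epsilon))\phi_iM_s$. By (3), the two marks differ by at least $\ell M_s/20$ after the second send. So $|v|\ge\ell M_s/40$ at that time, and it later loses at most half. This completes (b).

*Step 3: at most $2\tau$ pairs are sent twice.* At most $\tau$ second sends occur after the phase ends.

During the phase, let $\theta(r)$ be the smallest mark among the unopened pairs of block $s$, just before the selection in round $r$. It is nondecreasing, and its total increase is $O(\epsilon)M_s$.

Suppose a pair is opened in round $r$ and sent again in round $r+i$ of the phase. The second twin has the smaller mark, so its residual is positive. By (4), its mark is at least $\theta(r)+\phi_iM_s/15$. Since Top-1 selects it, its mark is at most $\theta(r+i)+2\varsigma_{r+i}$. Hence

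$$\theta(r+i)-\theta(r)\ge\phi_iM_s/20 .$$

This forces $\phi_i=\ell i<1$. Choose such intervals $[r,r+i)$ from left to right, always starting at the first such opening round not yet covered. They are disjoint and cover all these opening rounds. Their total length is $O(\epsilon/\ell)\le\tau$.

*Step 4: the gain of a phase.* At most $2\tau$ pairs have a send in the last $\tau$ rounds of the phase or in the rest of the window. Every other ratchet rises by at most $q^\tau M_s$ after the phase. As $\tau/m\le\epsilon$, this gives the first claim of (c). The second follows from (a) and the growth bound on marks.

Let $y^{(p)}$ be the level at the $p$th opening. At any time, all but $3\tau$ of the opened pairs have been sent only once, at least $\tau$ rounds ago. By (4) and (a),

$$y^{(p)}=M_s+\frac{\gamma}{4m}\sum_{p'<p}y^{(p')}+O(\epsilon)M_s .$$

The discrete Gronwall inequality gives $y^{(p)}=(1+\frac\gamma{4m})^{p-1}M_s+O(\epsilon)M_s$. Therefore

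$$A_s=\frac1{4m}\sum_{p=1}^my^{(p)}+O(\epsilon)M_s=(g+O(\epsilon))M_s .$$

*Step 5: growth.* The sequence $(A_i)_{i<s}$ is increasing and $g\sum_{j\ge1}u_j\ge3$. Hence $A_{s-1}\ge2A_{s-1-J}$, and

$$M_s-M_{s-1}=\sum_{j=1}^Ju_j(A_{s-j}-A_{s-1-j})\ge u_J(A_{s-1}-A_{s-1-J})\ge\frac{u_J}2A_{s-1}.$$

Since $M_s=O(A_{s-1})$, we get $A_s-A_{s-1}\ge(gu_J/2-O(\epsilon))A_{s-1}\ge(\lambda-1)A_{s-1}$. ∎

**Lemma 3.** Every round after round $\tau$ is regular.

*Proof.* Consider a round of phase $s$, and suppose all earlier rounds after round $\tau$ are regular. Put $Z=M_s+\gamma\bar a_s$. An unopened pair of block $s$ has residuals $Z+O(\epsilon)M_s$. We show that all negative residuals, and all residuals of coordinates that are not permitted, have magnitude at most $Z-c_0M_s$. Here $c_0>0$ does not depend on $\epsilon$.

Label the ring blocks by $c\in(s+J-N,\,s+J]$. Put $\tilde A_i=A_i$ for $i<s$, $\tilde A_s=\bar a_s$, and $\tilde A_i=0$ for $i>s$. As in Step 1 above,

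$$y_c=\sum_ju_j\tilde A_{c-j}+O(\epsilon)M_s ,$$

except that terms with $c-j<0$ are omitted when $c<0$.

*Case I: $c>s$.* The marks are $O(\epsilon)M_s$. The sum is nonnegative and at most

$$\gamma\bar a_s+\sum_{j\ge1}u_{j+1}A_{s-j}\le Z-\frac\gamma2A_{s-1}. \tag{5}$$

This suffices, because $M_s=O(A_{s-1})$.

*Case II: $c=s$.* By Lemma 2(a) and (b), every residual is at least $-0.3M_s$. A coordinate that is not permitted has residual at most $Z-M_s/5+O(\epsilon)M_s$.

*Case III: $c<s$.* Write $y_c=Y_c-\Sigma_c+O(\epsilon)M_s$, where $\Sigma_c\ge0$ collects the terms with $j\le-2$. Here $Y_c=M_c+\gamma A_c\le1.1M_c$ if $c\ge0$, and $Y_c=0$ otherwise.

All marks are at most $Y_c+O(\epsilon)M_s$, so every residual is at least $-\Sigma_c-O(\epsilon)M_s$. The weights in $\Sigma_c$ are $\gamma/2,\dots,\gamma/J$, and $(A_i)$ is increasing. By rearrangement, $\Sigma_c$ is at most the left side of (5).

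For $c\ge0$, a coordinate that is not permitted has mark at least $M_c/5$. Its residual is at most $(0.9+O(\epsilon))M_s$. For $c<0$, every residual is at most $O(\epsilon)M_s$.

*Case IV: hidden coordinates and decoys.* By (2) and $M_s\ge\lambda^sM_0$, we have $\rho^{-r}-1=O(\epsilon)M_s$. So hidden residuals are $O(\epsilon)M_s$ by Lemma 1. A decoy sent after round $\tau$ has residual of magnitude at most $2M_0(\epsilon+\rho^{-r}-1)=O(\epsilon)M_s$.

Thus every residual of largest magnitude is positive and belongs to a permitted coordinate.

The residuals of two ring twins differ by $2(v+\varsigma_r)$. This is nonzero: $|v|>\varsigma_r$ for a previously opened pair, by Lemma 2(b) and (3), and $|v|\le\varsigma<\varsigma_r$ otherwise. So each ring pair contains at most one maximizer. Since twins have adjacent indices, the workers select mirror images. ∎

*Proof of Theorem 1.* Now fix $\epsilon$. Then $m=\Theta(1/\ell)$, $\mu=\Theta(\ell/h)$, the dimension is $d_0=O(1/\ell)$, and $\|\hat x_0\|=\Theta(\sqrt m)$.

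The vector $\rho^{-r}\bar x_{rH}$ has levels $y$ and ratchets $a$. For $r$ in phase $s$, Lemmas 2 and 3, (2), and $\rho^{5m}\ge\lambda^{-1/2}$ give

$$\|\bar x_{rH}\|\ge\rho^r\sqrt{2m}\;y_s\ge c\sqrt m\,\lambda^{r/(10m)}.$$

For $r\le\tau$, the same final bound follows from $a_*=q^ra^0_*$ and $y_*=2M_0(1-q^r)$.

The dissimilarity is at most $L\|o\|$. Also $\frac\mu2\|x_*\|^2\le F(0)\le\frac L2\|o\|^2$. Both bounds tend to zero with $\varsigma$. Scaling $\hat x_0$ and $o$ together scales the whole run, so we can meet any given $D$ and $\zeta$.

For general $k$, take the direct sum of $k$ copies, giving consecutive indices to the copies of each coordinate. Top-$k$ then selects exactly the copies of the Top-1 choice. The hypothesis gives $kd_0\le d$. Fill the remaining coordinates with the objective $\mu x^2/2$, started at zero. For even $n$, assign each local objective to half of the workers. ∎

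### B.2 Preliminaries for the upper bounds

For vectors indexed by worker and round, write

$$\|p\|_R^2=\sum_{r=1}^R\frac1n\sum_i\mathbb E\|p_{i,r}\|^2 .$$

Let $P=\|p\|_R$ for the messages, $\sigma_R=\eta\sigma\sqrt{HR}$ and $\zeta_R=h\zeta\sqrt R$. Assume $\eta\le1/(4L)$. The maps $G=I-\eta\nabla F$ and $G_i=I-\eta\nabla F_i$ are then nonexpansive.

Compare $j$ local steps with $j$ applications of $G$ from the same point. Their mean squared distance satisfies $d_{j+1}\le(\sqrt{d_j}+\eta\zeta)^2+\eta^2\sigma^2$. By induction,

$$d_j\le\eta^2(\sigma\sqrt j+\zeta j)^2. \tag{6}$$

For $G_i$ the same bound holds with $\zeta=0$.

Applying $G$ to all local models does not increase their empirical variance. After a reset, the expected variance is at most the mean squared norm of the preceding messages. Let $V_t=\frac1n\sum_i\mathbb E\|x_{i,t}-\bar x_t\|^2$. Whether it is measured before or after resets,

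$$\sum_{t=0}^TV_t=O(H)(P^2+\sigma_R^2+\zeta_R^2). \tag{7}$$

For local models with mean $\bar x$ and empirical variance $V$, let $\bar g=\frac1n\sum_i\nabla F_i(x_i)$ and $\Delta=F(\bar x)-F(x_*)$. Convexity and smoothness give

$$\langle\bar g,\bar x-x_*\rangle\ge\Delta-LV/2,\qquad \|\bar g\|^2\le2L^2V+4L\Delta .$$

Hence one step changes $\mathbb E\|\bar x-x_*\|^2$ by at most $\mathbb E[-\eta\Delta+\frac32\eta LV]+\eta^2\sigma^2/n$. Summing over $t=0,\dots,T$ and using (7),

$$\mathcal G:=\sum_{t=0}^T\mathbb E[F(\bar x_t)-F(x_*)]\le\frac{D^2}\eta+\frac{2T\eta\sigma^2}n+O(LH)(P^2+\sigma_R^2+\zeta_R^2). \tag{8}$$

### B.3 Proof of Proposition 1

Each message is the previous residual plus $z_i-x_i$. So $P\le\sqrt{1-\delta}\,P+\|z-x\|_R$, which gives $P\le2\|z-x\|_R/\delta$.

Split each local gradient into $\nabla F(\bar x_t)$, drift, dissimilarity and noise. By (7) and $hL\le1$,

$$\|z-x\|_R^2=O\big(\eta hL\,\mathcal G+h^2L^2P^2+\sigma_R^2+\zeta_R^2\big).$$

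For $hL\le c\delta$, this yields $P^2=O(\delta^{-2})(\eta hL\mathcal G+\sigma_R^2+\zeta_R^2)$. Substitute into (8). The coefficient of $\mathcal G$ on the right is $O(h^2L^2/\delta^2)\le1/2$, and the claim follows. ∎

### B.4 Proof of Theorem 2

Consider a local step $x^+=x-\eta(\nabla F_i(x)+\xi)$ and a point $w$ determined by the past. Convexity and smoothness give

$$\|x^+-w\|^2+2\eta[F_i(x^+)-F_i(w)]\le\|x-w\|^2-(1-\eta L)\|x^+-x\|^2-2\eta\langle\xi,x^+-w\rangle .$$

Taking expectations and applying Young's inequality,

$$\mathbb E\|x^+-w\|^2+2\eta\,\mathbb E[F_i(x^+)-F_i(w)]\le\mathbb E\|x-w\|^2+2\eta^2\sigma^2. \tag{9}$$

For points with mean $\bar x$ and empirical variance $V$, convexity and Assumption 3 also give

$$\frac1n\sum_iF_i(x_i)\ge F(\bar x)-\zeta\sqrt V. \tag{10}$$

*The comparator.* Let $x_i^1,\dots,x_i^H=z_i$ be the local iterates of a round, and put

$$z_i'=\frac1H\sum_{j=1}^HG_i^{H-j}(x_i^j).$$

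By descent and convexity, $F_i(z_i')\le\frac1H\sum_jF_i(x_i^j)$. By (6), $\|z-z'\|_R\le\sigma_R$.

Start from $w=x_*$, and after each round set $w^+=(1-\delta)w+\delta\bar z'$. Convexity gives $F(w^+)-F(w)\le\delta[F(\bar z')-F(w)]$. Since $w$ starts at a minimizer, the sum of $F(\bar z')-F(w)$ over all rounds is nonnegative.

With $x$, $\hat x$ and $w$ taken at the start of each round, let

$$X=\|x-w\|_R,\qquad Z=\|z-w\|_R,\qquad Y=\|\hat x-w\|_R .$$

Sum (9), apply (10) to $z'$, and drop the nonnegative sum. This gives

$$Z^2\le X^2+2\sigma_R^2+2\zeta_R(P+\sigma_R). \tag{11}$$

*The messages.* Let $\nu_i=\mathcal C(p_i)-\delta p_i$. Given the past, these vectors are independent and centered, with $\mathbb E\|\nu_i\|^2\le\delta(1-\delta)\|p_i\|^2$. A reset satisfies

$$x_i^+-w^+=(1-\delta)(z_i-w)+\delta(\bar z-\bar z')-(\nu_i-\bar\nu),$$

$$\hat x^+-w^+=(1-\delta)(\hat x-w)+\delta(\bar z-\bar z')+\bar\nu .$$

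Consequently,

$$X^2\le D^2+\big((1-\delta)Z+\delta\sigma_R\big)^2+\tfrac{n-1}n\delta(1-\delta)P^2,$$

$$Y^2\le D^2+\big((1-\delta)Y+\delta\sigma_R\big)^2+\tfrac1n\delta(1-\delta)P^2 .$$

Let $B^2=(D^2+\sigma_R^2)/\delta+\zeta_R^2/\delta^2$. Use (11), rearrange, and divide by $\delta(2-\delta)$ to get

$$Z^2\le\tfrac{n-1}{2n}P^2+O(B^2+BZ+BP),\qquad Y^2\le\tfrac1{2n}P^2+O(B^2+BY).$$

Since $p_i=(z_i-w)-(\hat x-w)$, completing the squares gives

$$P\le Z+Y\le\frac{1+\sqrt{n-1}}{\sqrt{2n}}\,P+O(B).$$

The coefficient is below $0.99$ for $n\ge3$. Hence $P=O(B)$.

*The rate.* If $hL\le\delta$, substitute $P=O(B)$ into (8) and divide by $T$. The extra term $LD^2/(\delta R)$ is at most $D^2/(\eta T)$, so the theorem follows.

If $hL>\delta$, sum (9) with $w=x_*$. A reset replaces $z_i$ by $(1-\delta)z_i+\delta\bar z-(\nu_i-\bar\nu)$. All resets together therefore increase $\frac1n\sum_i\mathbb E\|x_i-x_*\|^2$ by at most $\delta P^2$. By (7) and (10),

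$$2\eta T\,\mathcal E_T\le D^2+\delta P^2+2\sigma_R^2+O(\zeta_R)(P+\sigma_R+\zeta_R)=O(\delta B^2).$$

Thus $\mathcal E_T=O\big(D^2/(\eta T)+\eta\sigma^2+h\zeta^2/\delta\big)$. Multiplying the last two terms by $hL/\delta>1$ gives the stated bound. ∎

### B.5 Proof of Corollary 1

Let $\delta=k/d$. The upper bounds follow from Proposition 1 with $\eta=c\delta/(LH)$ and from Theorem 2 with $\eta=1/(4L)$.

For the lower bounds, give every worker the objective $\frac\beta2\|x\|^2$ with $\beta=\min\{L,1/(2\eta T)\}$. The average model follows gradient descent, so $\mathcal E_T\ge\beta D^2/8$. This proves the bound for Rand-$k$. It also proves the bound for Top-$k$ when $\eta LH<C\delta$, because $\delta R\ge1$.

For the remaining $\eta\le1/L$, Theorem 1 applies with strong convexity $c\ell/h\ge cL/H$. The last iterate alone gives

$$\mathcal E_T\ge\frac{cLD^2}{HT}\,e^{c\delta R}.$$

This is at least $HLD^2/(\delta T)$ for the stated range of $R$. ∎
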